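\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EC}{\mathrm{EC}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}
\title{The Optimal Depth of Adders\\ Whose Carry Chains Never Interfere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kedem and Muntimadugu compute the error statistics of an overclocked adder one carry chain at a time. Their method requires that no spurious carry appear and that no chain be influenced by the positions below it. We ask how fast an adder can be if it meets these requirements under every assignment of delays. We treat circuits that start from rest and have either arbitrary two-input gates with a delay on each pin, or AND and OR gates with one delay per gate. In both cases the least depth of the carry logic is $\log_2 n+\sqrt{2\log_2 n}+O(1)$, and we determine it exactly for all $n$ outside a set of density zero. Without the requirements, depth $\log_2 n+\log_2\log_2 n+O(1)$ is known to suffice. If an adder that fast has no spurious carries, then under some delays its chains interfere across $n^{1-o(1)}$ positions.
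\end{abstract}

\section{Introduction}

A designer who can tolerate some wrong sums may lower the voltages of an adder's components and read the outputs before they have settled. Each allocation of voltages gives an assignment of delays, and hence a different inaccurate adder. Comparing allocations calls for an error analysis that stays valid as the delays vary.

Kedem and Muntimadugu~\cite{KM}, extending work on ripple-carry adders~\cite{KMMP}, gave an analysis that needs only $n(n+1)/2$ of the $2^{2n}$ input pairs, one for each carry chain. (For exact error statistics of block-based designs, see Wu et al.~\cite{Wu}.) They assume that the circuit produces no spurious carries and, in their Assumption~1, that the progress of a carry is unaffected by the inputs below the position that generates it. We call an adder \emph{chain-determined} if it has these two properties under every assignment of delays. The Kogge-Stone adder with exclusive-or propagate signals is an example. The question of this paper is how much speed the two properties cost.

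Much is known about depth when timing errors are ignored; see Brenner et al.~\cite{BHS} for an overview. With logarithms to base $2$, prefix adders need about $1.44\log n$ levels of two-input gates~\cite{HS}. Khrapchenko~\cite{Khr} and Brent~\cite{Brent} went below that, and schemes of their kind give $\log n+\sqrt{2\log n}+O(1)$; see also Munro and Paterson~\cite{MP}. Grinchuk~\cite{Grinchuk} then obtained $\log n+\log\log n+O(1)$, which matches the lower bound of Commentz-Walter~\cite{CW} for monotone circuits.

We show that this last improvement is incompatible with the analysis by carry chains. Let
\[
 \Lambda(y)=2^{\floor y}\bigl(1+y-\floor y\bigr)
\]
be the piecewise linear function that agrees with $2^y$ at the integers. The widest chain-determined adder whose carry logic has depth at most $d$ has
\begin{equation}\label{eq:width}
 \bigl(1+o(1)\bigr)\,\frac{2^d}{\Lambda\bigl(\sqrt{2d}-\frac32\bigr)}
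\end{equation}
bits. This holds for arbitrary two-input gates when every pin has its own delay, and for monotone circuits when every gate has one delay. The estimate is precise enough to give the exact optimal depth for almost all $n$. We also relax the assumption, letting a chain be influenced by the $r$ positions below it, and find the optimal depth up to an additive $\log\log(2r)+O(1)$.

The closest earlier lower bound that we know is that of Kosaraju~\cite{Kosaraju}, with leading terms $\log n+\sqrt{2\log n}$, for evaluating a Horner expression by additions and multiplications. (We have not been able to consult that paper, and no proof here depends on it.) In that setting the circuit must compute a prescribed formal polynomial. Our circuits may use negation, cancellation, and any Boolean identity, and the restriction on their structure has to be derived from their timing. Formula~\eqref{eq:width} holds for Horner expressions too, and to our knowledge its precision is new there as well.

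We begin with carry chains and the timing model. We then turn a chain-determined adder into a tree, bound the number of its leaves, and construct adders that meet the bound. We finish with the extension to limited interference.

\section{Carry chains and their errors}

The inputs are $n$-bit numbers $a$ and $b$, extended by $a_n=b_n=0$. Put $g_i=a_i\wedge b_i$ and $p_i=a_i\oplus b_i$. The sum $s$ has bits $s_k=p_k\oplus c_k$, where $c_0=0$ and
\begin{equation}\label{eq:carry}
 c_k=\sum_{i=0}^{k-1} g_i\,p_{i+1}\cdots p_{k-1}.
\end{equation}
At most one term is nonzero, so the sum may be read as an OR. If term $i$ is nonzero, we call $i$ the \emph{origin} of $c_k$. The indices $k$ with a given origin $i$ form an interval $[i+1,j]$, called a \emph{carry chain}.

As in~\cite{KM}, a \emph{pseudo-adder} outputs the number $s'$ with bits $s'_k=p_k\oplus c'_k$, and it is \emph{conservative} if $c'_k\le c_k$ always. To \emph{isolate} a chain $C=[i+1,j]$, keep the inputs in positions $i,\dots,j-1$ and set the others to zero. Let $\EC(C)$ be the value of $s-s'$ on the isolated input. The algorithms of~\cite{KM} rest on the identity
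\begin{equation}\label{eq:additive}
 s-s'=\sum_{C}\EC(C),
\end{equation}
where $C$ ranges over the chains of the input. Their Assumption~1 cannot be dropped if this identity is to hold.

\begin{lemma}\label{lem:additive}
Suppose that a conservative pseudo-adder satisfies~\eqref{eq:additive} on all inputs. If $c_k$ has origin $i$, then changing inputs in positions below $i$ does not change $c'_k$.
\end{lemma}
\begin{proof}
In the positions of a chain the true sum reads $10\cdots0$, both on the given input and on the isolated one. On the isolated input, all wrong bits lie in those positions. Hence $s-\sum_C\EC(C)$ is obtained from $s$ by overwriting the positions of each chain with the bits computed on its isolated input. By~\eqref{eq:additive}, these are bits of $s'$. The isolated input of the chain with origin $i$ does not involve the positions below $i$.
\end{proof}

\section{A model for overclocked adders}

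A \emph{carry network} of width $n$ is a directed acyclic graph of sources and gates. A \emph{source} belongs to one position $i<n$ and computes some Boolean function of $(a_i,b_i)$; a position may have many sources. A \emph{gate} computes a Boolean function of at most two predecessors. Fan-out is unrestricted, and designated vertices compute $c_1,\dots,c_n$. The \emph{depth} is the largest number of gates on a path. As in~\cite{BHS}, the sources and the final exclusive-ors are not counted.

The network rests on the input $a=b=0$ at all times $t<0$, and the actual input is applied at $t=0$. A vertex at time $t$ evaluates its function on the values that its arguments had at time $t-\tau$, where $\tau>0$ is a delay. We consider two models.
\begin{enumerate}
\item In the \emph{general model}, gates and sources are arbitrary. Every source and every input pin of a gate has its own delay.
\item In the \emph{monotone model}, gates are ANDs and ORs, and sources vanish on $(0,0)$, as $g_i$, $p_i$, and $a_i\vee b_i$ do. Every vertex has a single delay.
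\end{enumerate}
Given the delays and a reading time $T$, we obtain a pseudo-adder by letting $c'_k$ be the value of the vertex $c_k$ at time $T$.

\begin{definition}\label{def:range}
Let $r\ge0$ be an integer. A carry network has \emph{range $r$} if the following hold for all assignments of delays and all $T$.
\begin{enumerate}
\item The pseudo-adder is conservative.
\item If $c_k$ has origin $i$, then changing inputs in positions below $i-r$ does not change $c'_k$.
\end{enumerate}
It is \emph{chain-determined} if it has range $0$.
\end{definition}

Our lower bounds use these conditions only for $k=n$. Since $c_n=s_n$, they apply to the top output of an adder even if the other carries are never formed explicitly.

\begin{example}
Let $n=2$ and $c_1=g_0$, and use Ling's factorization~\cite{Ling}
\[
 c_2=(a_1\vee b_1)\wedge(g_1\vee g_0).
\]
Give the source $g_1$ delay $10$ and every other vertex delay $1$, and read at $T=5$. Then $1+1$ is computed correctly and $2+2$ has error $4$. The addition $3+3$ contains both of these chains, yet its error is $0$, because $g_0$ stands in for the late $g_1$. Summing over chains predicts an expected absolute error of $1$ for uniform inputs, whereas the true value is $3/4$.
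\end{example}

There is a simple way to avoid such interference. A \emph{Horner formula} of width $k$ is a formula of two-input sums and products, without constants, whose expansion as a polynomial in the $g_i$ and $p_i$ is the right side of~\eqref{eq:carry}. We read sums as ORs and products as ANDs.

\begin{lemma}\label{lem:horner}
A network that computes every carry by a Horner formula is chain-determined in both models, and it satisfies~\eqref{eq:additive} for all delays and all $T$.
\end{lemma}
\begin{proof}
The value $c'_k$ is that of the formula with each leaf read at a suitably shifted time. Expanding gives, for each $i$, one product of leaves labeled $g_i,p_{i+1},\dots,p_{k-1}$. No leaf ever exceeds its final value, so only the product belonging to the origin can be nonzero. That product is $1$ exactly when $T$ reaches a threshold determined by $i$, $k$, and the delays. Thus each chain behaves as it does in isolation.
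\end{proof}

\section{Reducing from adders to trees}\label{sec:lower}

Throughout this section we fix a network of width $n$, depth at most $d$, and range $r$, in either model.

\subsection{Vertices that can switch}

Complement every vertex whose value at rest is $1$, and compensate in the gates that it feeds. The outputs are unchanged, and every vertex is now $0$ at rest. Up to the order of its arguments, each gate computes one of
\[
 x\wedge y,\qquad x\vee y,\qquad x\oplus y,\qquad x\wedge\neg y,\qquad x,\qquad 0.
\]
Form the \emph{shadow} of the network by replacing $x\oplus y$ by $x\vee y$ and $x\wedge\neg y$ by $x$, and deleting the edges that are not used. We regard $x$ and $0$ as ORs of one and of no arguments. In the monotone model the shadow is the network itself. This construction is the derivative of Ikenmeyer et al.~\cite{IKLLMS}, which comes from the ternary analysis of hazards~\cite{Eich}.

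A vertex is \emph{active} on an input if its value in the shadow is $1$. By induction, an inactive vertex stays at $0$ at all times in the network. The next lemma is a converse.

\begin{lemma}\label{lem:switch}
In the general model, fix an input and a path of active vertices in the shadow from a source $\sigma$ to a vertex $v$. There is an assignment in which the delay of $\sigma$ is irrational, all other delays are rational, and $v$ switches at an irrational time.
\end{lemma}
\begin{proof}
Give $\sigma$ delay $\sqrt2$, and use delay $1$ for the other sources and for inactive gates. We treat the active gates in topological order. We maintain that every active vertex switches, and that every vertex of the path switches at an irrational time. All signals are right-continuous step functions with finitely many steps.

At an active gate choose a pin $x$ that is fed, in the shadow, by an active vertex; on the path, choose the pin that the path uses. Let $t_0$ be a switching time of $x$, irrational if the gate is on the path. If there is no other pin, any rational delay will do. Otherwise let $y$ be the other pin. An AND copies $x$ while $y=1$, and this holds on some open interval because $y$ is active. Any other gate copies $x$ while $y=0$, and this holds on $(-\infty,0)$. Choose positive rational delays $\tau_x,\tau_y$ such that $t_0+\tau_x-\tau_y$ lies in the interval. The gate then switches at $t_0+\tau_x$.
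\end{proof}

Let $z$ be the input with $(1,0)$ in all positions $0,\dots,n-1$. The vertex $c_n$ is inactive on $z$. In the monotone model this is just correctness. In the general model, an active $c_n$ would be the end of an active path, and Lemma~\ref{lem:switch} would produce a spurious carry.

\subsection{One path for each position}

For $0\le i<n$, let $x^i$ be the input with $(1,1)$ in position $i$, with $(0,0)$ in the positions below $i-r$, and with $(1,0)$ elsewhere. On this input $c_n$ has origin $i$, so it is active.

Fix a topological order with the sources first. In the manner of Karchmer and Wigderson~\cite{KW}, we define a path $\pi_i$ that walks backward in the shadow from $c_n$.
\begin{enumerate}
\item At an AND, it moves to the earliest predecessor that is inactive on $z$.
\item At an OR, it moves to the earliest predecessor that is active on $x^i$.
\end{enumerate}
Every vertex visited is active on $x^i$ and inactive on $z$, so the next step is always possible. The path ends at a source $\sigma_i$ with the same two properties, and such a source must belong to position $i$.

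Two paths $\pi_i$ and $\pi_j$ therefore part at some first gate, their \emph{fork}. The fork is an OR, since the rule at an AND does not depend on $i$. At an AND on a path, we call the argument that the path does not use the \emph{side input}. A vertex \emph{reads} position $i$ if it can be reached in the shadow from a source of that position.

The following lemma converts the condition on timing into a condition on wiring.

\begin{lemma}\label{lem:fork}
Let $j<i-r$. Then some AND on $\pi_j$, strictly between its fork with $\pi_i$ and $\sigma_j$, has a side input that reads position $i$.
\end{lemma}
\begin{proof}
Suppose not. Let $\hat x$ be $x^j$ with position $i$ changed to $(1,1)$. The inputs $\hat x$ and $x^i$ agree in positions $i-r$ and above. By Definition~\ref{def:range}, the signal at $c_n$ is the same on both, whatever the delays. We will contradict this using two facts.
\begin{enumerate}
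\item[(a)] Every vertex active on $x^i$ is active on $\hat x$. Indeed, where the inputs differ, all sources vanish on $x^i$.
\item[(b)] The vertices of $\pi_j$ beyond the fork are active on $\hat x$, even if the sources of position $i$ are forced to $0$. Indeed, $\sigma_j$ is active, and the side inputs along this part keep the value $1$ that they have on $x^j$.
\end{enumerate}

\emph{The general model.} By (a) and (b), all of $\pi_j$ is active on $\hat x$. With the delays of Lemma~\ref{lem:switch}, $c_n$ switches at an irrational time on $\hat x$. On $x^i$ the source $\sigma_j$ never switches, so all switching times are rational. This is a contradiction.

\emph{The monotone model.} Here an active vertex rises exactly once, at a time that depends continuously on the delays. So it is enough to find nonnegative delays for which $c_n$ rises at different times on the two inputs.

Let $v_1,\dots,v_m=c_n$ be the common part of the two paths, listed from the fork $v_1$ to the output. If $k\ge2$ and $v_k$ is an OR with a predecessor other than $v_{k-1}$ that is active on $x^i$, call that predecessor $u_k$. By the rule for $\pi_i$, the vertex $u_k$ lies strictly between $v_{k-1}$ and $v_k$ in the topological order. In particular, all these vertices are distinct. Give delay $2^k$ to $v_k$ and to $u_k$, delay $1$ to the sources of position $i$, and delay $0$ to everything else.

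On $x^i$, every source that is $1$ before time $1$ is also $1$ on $z$. The predecessors of $v_1$ are inactive on $z$, so $v_1$ rises no earlier than time $3$. Each $u_k$ rises no earlier than $2^k$. By induction, $v_k$ rises no earlier than $(2^k-1)+2^k=2^{k+1}-1$.

On $\hat x$, we claim that every vertex that is active on $x^i$ and comes no later than $v_k$ in the order has risen by time $2^{k+1}-2$. Such vertices before $v_1$ rise by time $1$, by (a). By (b), one predecessor of $v_1$ rises at time $0$, so $v_1$ rises by time $2$. Now let $k\ge2$. Between $v_{k-1}$ and $v_k$ only $u_k$ has a nonzero delay. The vertices in question that lie between them thus rise by $2^{k+1}-2$, and by $2^k-2$ if there is no $u_k$. If $v_k$ is an OR, it rises at most $2^k$ after $v_{k-1}$. If it is an AND, there is no $u_k$, and both of its predecessors have risen by $2^k-2$. This proves the claim.

Hence $c_n$ rises strictly earlier on $\hat x$ than on $x^i$, again a contradiction.
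\end{proof}

\subsection{Counting the leaves}

Consider a rooted tree in which every node is a leaf, is \emph{unary} (one child), or is \emph{binary} (two children). We say that it has \emph{height $h$} if the root is assigned the number $h$, each child is assigned one less than its parent, and all these numbers $h(v)$ are nonnegative. For a leaf $\ell$ in the subtree of $v$, put
\[
 R(\ell,v)=1+\sum_u 2^{h(u)-1},
\]
where $u$ ranges over the unary nodes on the path from $v$ to $\ell$, including $v$ if it is unary. Note that $R(\ell,v)\le 2^{h(v)}$.

\begin{definition}
Such a tree, with a linear order on its leaves, is \emph{$r$-admissible} if, for every node $v$, each leaf $\ell$ of its subtree has rank at most $R(\ell,v)+r$ among the leaves of that subtree. Ranks start at $1$.
\end{definition}

The order need not be related to the shape of the tree. Subtrees of $r$-admissible trees are $r$-admissible.

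\begin{lemma}\label{lem:tree}
There is an $r$-admissible tree of height $d$ with $n$ leaves.
\end{lemma}
\begin{proof}
Take as nodes the initial segments of $\pi_0,\dots,\pi_{n-1}$, the children of a segment being its extensions by one step. The leaves are the $n$ complete paths, which we order by decreasing position. A node $u$ that ends at an AND is unary. Its side input has depth at most $h(u)-1$, and so reads at most $2^{h(u)-1}$ positions.

Let $\pi_j$ lie in the subtree of $v$. At most $r$ of the leaves $\pi_i$ preceding it in that subtree have $i\le j+r$. For each of the others the fork lies in the subtree, so by Lemma~\ref{lem:fork} position $i$ is read by a side input between $v$ and the leaf $\pi_j$. There are at most $R(\pi_j,v)-1$ such positions.
\end{proof}

A leaf of large rank needs a unary node high above it, and a unary node halves the room for leaves below it. The next lemma accounts for $m$ rounds of this loss. The parameter $B$ is needed only for $r>0$.

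\begin{lemma}\label{lem:count}
If an $r$-admissible tree has height $h$ and $n$ leaves, then for all integers $B,m\ge0$,
\[
 n\Bigl(h-B-\frac{m(m+1)}2\Bigr)\le\bigl(1+r2^{-B}\bigr)(m+7)\,2^{h-m}.
\]
\end{lemma}
\begin{proof}
Put $\kappa=1+r2^{-B}$, $S_m=B+m(m+1)/2$, $\delta_m=\min(1,2^{1-m})$, and $m'=\max(m-1,0)$. Then $S_m=S_{m'}+m$. Define $\gamma_0=4$ and
\[
 \gamma_m=\tfrac12\gamma_{m'}+(1+\delta_{m'})2^{-m},
\]
and observe that this equation also holds for $m=0$. Since $\sum_m\delta_m=3$, we have $2^m\gamma_m\le m+7$. Write $\rho$ for the root, and $[\,\cdot\,]$ for the indicator of a condition. We prove by induction on $h$, for all $m$ together, the stronger inequality
\begin{equation}\label{eq:potential}
 \sum_\ell\Bigl(h-S_m+\bigl[R(\ell,\rho)>\delta_m2^h\bigr]\Bigr)\le\kappa\gamma_m2^h .
\end{equation}

Descend from $\rho$ and stop on each branch at the first node $u$ that is not binary. These nodes partition the leaves, and $\sum_u2^{h(u)}=2^h$. We give each leaf $\ell$ in the subtree of $u$ an integer $\lambda(\ell)\ge B$.
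\begin{enumerate}
\item If $u$ is a leaf or $h(u)\le B$, then $\lambda(\ell)=B$.
\item Otherwise $u$ has a single child $v$, of height $e\ge B$, and
$\lambda(\ell)=e+[R(\ell,v)>\delta_{m'}2^e]$.
\end{enumerate}
The sum of $\lambda(\ell)-S_{m'}$ over these leaves is at most $\kappa\gamma_{m'}2^{h(u)-1}$. In the first case, which is the only one when $h=0$, no term is positive. In the second case this is the induction hypothesis at $v$. Therefore
\begin{equation}\label{eq:first}
 \sum_\ell\bigl(\lambda(\ell)-S_{m'}\bigr)\le\kappa\gamma_{m'}2^{h-1}.
\end{equation}

In the first case $R(\ell,\rho)\le2^B$. In the second, $R(\ell,\rho)=2^e+R(\ell,v)\le2^{e+1}$. So in both cases
\begin{equation}\label{eq:reach}
 R(\ell,\rho)\le(1+\delta_{m'})2^{\lambda(\ell)}.
\end{equation}
Ranks are distinct, so for $t\ge B$ at most $(1+\delta_{m'})2^t+r\le\kappa(1+\delta_{m'})2^t$ leaves have $\lambda(\ell)\le t$. For $t<B$ there are none. Summing over $t<h-m$ gives
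\[
 \sum_\ell\max\bigl(h-m-\lambda(\ell),0\bigr)\le\kappa(1+\delta_{m'})2^{h-m}.
\]
Adding this to~\eqref{eq:first}, we get
\[
 \sum_\ell\Bigl(\max\bigl(\lambda(\ell),h-m\bigr)-S_{m'}\Bigr)\le\kappa\gamma_m2^h .
\]
Every term on the left is at least $h-S_m$. If $R(\ell,\rho)>\delta_m2^h$, then $\delta_m<1$, and~\eqref{eq:reach} gives $2^{\lambda(\ell)+1}>2^{h+1-m}$. Then $\lambda(\ell)\ge h-m+1$, and the term is at least $h-S_m+1$. This proves~\eqref{eq:potential}.
\end{proof}

\begin{theorem}\label{thm:lower}
In either model, let a carry network have width $n$, depth at most $d$, and range $r$. Let $0\le B\le d-2$ be an integer, and put $y=\sqrt{2(d-B)}-\frac32$. Then
\[
 n\le\bigl(1+r2^{-B}\bigr)\Bigl(1+\frac6{\floor y+1}\Bigr)\frac{2^d}{\Lambda(y)} .
\]
\end{theorem}
\begin{proof}
Write $y=m+f$ with $m=\floor y\ge0$. Then
\[
 d-B-\frac{m(m+1)}2=m(1+f)+\frac{(f+3/2)^2}2\ge(m+1)(1+f).
\]
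Now apply Lemmas~\ref{lem:tree} and~\ref{lem:count}, and use $\Lambda(y)=2^m(1+f)$.
\end{proof}

\section{Adders that meet the bound}

\subsection{Combining blocks}

Let $H(d)$ be the largest width of a Horner formula of depth at most $d$. All smaller widths are then possible too, since we may set the lowest $g_i$ to zero and simplify. Repeated halving of the positions shows that $H(2t)\ge2^t$.

As in~\cite{Khr,Brent,MP}, we cut the positions into blocks. To lose no constant factor, we make each block just deep enough to match the product of the propagate signals above it.

\begin{lemma}\label{lem:blocks}
Let $U$ be positive and nondecreasing, with $H(e)\ge2^e/U(e)$ for $0\le e\le\ceil{\log n}$. Then $H(d)\ge n$ whenever
\begin{equation}\label{eq:budget}
 4n+2\sum_{q=1}^nU\bigl(\ceil{\log q}\bigr)\le2^d .
\end{equation}
\end{lemma}
\begin{proof}
Number the positions $q=1,\dots,n$, starting with the most significant. When $q_0$ positions have been covered, put $e=\ceil{\log\max(q_0,1)}$. The next block consists of the next $H(e)$ positions, or of all remaining ones if there are fewer. Its contribution to~\eqref{eq:carry} is its own Horner formula times $q_0$ propagate signals, and has depth at most $e+1$. By Kraft's inequality, the contributions can be summed in total depth $d$ if the numbers $2^{e+1}$ add up to at most $2^d$.

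For the last block, $2^{e+1}\le4n$. For any other block, $2^{e+1}\le2U(e)H(e)$, and each of its $H(e)$ positions $q$ satisfies $\ceil{\log q}\ge e$. So~\eqref{eq:budget} suffices.
\end{proof}

We will use the following elementary properties of $\Lambda$, the last one away from the integers:
\begin{equation}\label{eq:Lambda}
 \Lambda(y+1)=2\Lambda(y),\qquad 2^y\le\Lambda(y)\le2^{y+0.09},\qquad \tfrac12\Lambda\le\Lambda'\le\Lambda .
\end{equation}

\begin{theorem}\label{thm:upper}
$H(d)\ge(1-o(1))\,2^d/\Lambda\bigl(\sqrt{2d}-\frac32\bigr)$.
\end{theorem}
\begin{proof}
Fix $0<\varepsilon<1$, and smooth $\Lambda$ by setting
\[
 F(y)=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\Lambda\bigl(y-\tfrac32+u\bigr)\,du .
\]
Then $F(y+1)=2F(y)$, $F(y)=\Theta(2^y)$, and $F'\ge F/2$. Moreover $F'$ is continuous and piecewise linear, with $F''\le4F/\varepsilon$. For a large constant $A$, put
\[
 U(x)=F\bigl(\sqrt{2(x+A)}\bigr)\qquad(x\ge0).
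\]
We prove $H(d)\ge2^d/U(d)$ for all $d\ge0$ by induction. The implied constants in this induction depend only on $\varepsilon$.

Put $y=\sqrt{2(d+A)}$, $w=U(d)=F(y)$, $\nu=2^d/w$, and $n=\ceil\nu$. By the choice of $A$, both $y$ and $w$ are as large as we wish. If $\nu\le1$, there is nothing to prove. If $1<\nu\le w/4$, halving suffices, because
\[
 2\ceil{\log n}=2\ceil{\log\nu}\le2\log\nu+2\le\log(\nu w)=d .
\]
So assume $\nu>w/4$, in which case $n=\nu(1+O(1/w))$.

Write $e_q=\ceil{\log q}$ and $E=e_n=d-\floor{\log w}$. As $E<d$, the induction hypothesis lets us use Lemma~\ref{lem:blocks}, and it remains to verify~\eqref{eq:budget}. For $0\le t<E$, exactly $2^t$ of the numbers $e_1,\dots,e_n$ are at most $t$. Their mean is therefore
\begin{align*}
 E-\frac{2^E-1}n&=d-\floor{\log w}-\frac{w}{2^{\floor{\log w}}}+O(1/w)\\
 &=d-1-\Lambda^{-1}(w)+O(1/w).
\end{align*}
Put $x_0=d-y+\frac12$. Since $\Lambda^{-1}(w)\ge y-\frac32+\varepsilon$, the mean is at most $x_0-\varepsilon/2$. Also $E-x_0=O(1)$, and at most a fraction $2^{1-t}$ of the $e_q$ are at most $E-t$. Hence the mean of $(e_q-x_0)^2$ is $O(1)$. As $E\ge\log(w/4)$ is large, $x_0$ lies in $[0,d]$.

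We have $2(x_0+A)=(y-1)^2$, so
\[
 U(x_0)=F(y-1)=\frac w2,\qquad U'(x_0)=\frac{F'(y-1)}{y-1}\ge\frac w{4y}.
\]
For almost all $x\in[0,d]$, with $\eta=\sqrt{2(x+A)}$,
\[
 U''(x)\le F''(\eta)/\eta^2=O(2^\eta/\eta^2)=O(w/y^2),
\]
because $2^\eta/\eta^2$ increases for $\eta\ge3$. Taylor's formula at $x_0$ now gives
\[
 \frac1n\sum_{q=1}^nU(e_q)\le\frac w2-\frac{\varepsilon w}{8y}+O\Bigl(\frac w{y^2}\Bigr).
\]
Since $nw=2^d(1+O(1/w))$ and $1/w=O(y^{-2})$, the left side of~\eqref{eq:budget} is at most
\[
 2^d\Bigl(1-\frac\varepsilon{4y}+O(y^{-2})\Bigr).
\]
This is at most $2^d$ if $A$ is large enough in terms of $\varepsilon$, and the induction is complete.

Finally, $U(d)\le\Lambda(\sqrt{2(d+A)}-\frac32+2\varepsilon)$. By~\eqref{eq:Lambda}, this is at most $\exp(2\varepsilon+o(1))\,\Lambda(\sqrt{2d}-\frac32)$ as $d\to\infty$, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{The optimal depth}

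Let $D(n)$ be the least depth of a chain-determined carry network of width $n$, and put
\[
 \Phi(n)=\log n+\log\Lambda\bigl(\sqrt{2\log n}-\tfrac12\bigr).
\]
By~\eqref{eq:Lambda}, $\Phi(n)$ falls short of $\log n+\sqrt{2\log n}$ by an amount between $0.41$ and $0.5$.

\begin{theorem}\label{thm:main}
In either model, the largest width of a chain-determined carry network of depth at most $d$ is given by~\eqref{eq:width}, and so is $H(d)$. Moreover,
\[
 D(n)=\bigl\lceil\Phi(n)+o(1)\bigr\rceil,
\]
and $D(n)=\ceil{\Phi(n)}$ for all $n$ outside a set of natural density zero.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:horner}, every width up to $H(d)$ is attained. The first statement thus follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} with $r=B=0$.

If $d=\Phi(n)+O(1)$, then $\sqrt{2d}=\sqrt{2\log n}+1+o(1)$, and the logarithm of~\eqref{eq:width} equals $\log n+d-\Phi(n)+o(1)$. Hence, for each fixed $0<\theta<\frac12$ and all large $n$,
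\[
 \ceil{\Phi(n)-\theta}\le D(n)\le\ceil{\Phi(n)+\theta}.
\]
The two bounds agree unless $\Phi(n)$ is within $\theta$ of an integer. As a function of $\log n$, $\Phi$ eventually has slope between $1$ and $2$. The exceptional $n$ therefore lie in intervals $[n_k,2^{2\theta}n_k]$ with $n_{k+1}\ge\sqrt2\,n_k$, and have upper density $O(\theta)$. Let $\theta\to0$.
\end{proof}

\section{Extension to limited interference}

One might hope to cover faster adders by analyzing each chain together with a few positions below it. The next theorem shows how little this gains. We use Grinchuk's theorem~\cite{Grinchuk} that the carry out of $r$ positions can be computed from their $g_i$ and $p_i$ by two-input ANDs and ORs in depth $\log r+\log\log(2r)+O(1)$.

\begin{theorem}\label{thm:range}
Let $1\le r\le n$. In either model, the least depth $D_r(n)$ of a carry network of width $n$ and range $r$ satisfies
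\[
 -6\le D_r(n)-\log n-\sqrt{2\log(n/r)}\le\log\log(2r)+O(1).
\]
\end{theorem}
\begin{proof}
Put $d=D_r(n)$ and $L=\log(n/r)$. Since $c_n$ depends on all positions, $d\ge\log n$, which gives the lower bound if $L\le3$. Otherwise take $B=\ceil{\log r}$, so that $d-B\ge L-1\ge2$. Theorem~\ref{thm:lower} gives $n\le14\cdot2^{d-y}$, and hence
\[
 d\ge\log n+\sqrt{2L-2}-\tfrac32-\log14\ge\log n+\sqrt{2L}-6 .
\]

For the upper bound we compute each $c_k$ separately. Cut its positions into $\ceil{k/r}$ consecutive blocks of at most $r$ positions. Compute the carry out of each block by Grinchuk's circuit, and the product of its $p_i$ by a balanced tree. Feed these signals into a Horner formula. By Theorem~\ref{thm:upper}, this formula needs depth at most $L+\sqrt{2L}+O(1)$, so the total depth is as stated.

The network is monotone and its sources only rise, so it is conservative. Let $c_k$ have origin $i$. The propagate signal of the block containing $i$ then stays at $0$. Expanding as in Lemma~\ref{lem:horner}, we see that the products belonging to all lower blocks vanish at all times. Thus $c'_k$ does not depend on the positions below $i-r$.
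\end{proof}

In particular, a network of depth $\log n+O(\log\log n)$ can have range $r$ only if
\[
 r\ge n\,2^{-O((\log\log n)^2)}=n^{1-o(1)} .
\]
This applies to Grinchuk's adders.

The delays in Lemma~\ref{lem:fork} may be far from uniform, but this is inessential if all paths from a source to $c_n$ have the same number $d$ of gates. In that case, replacing each delay $\tau$ by $1+\varepsilon\tau$, and $T$ by $d+1+\varepsilon T$, leaves $c'_n$ unchanged. For such networks our lower bounds hold even if Definition~\ref{def:range} is required only for delays within an arbitrarily small tolerance of $1$.

\section{Conclusions}

In both models, an adder whose errors can be computed chain by chain under all delays needs about $\sqrt{2\log n}$ levels beyond $\log n$, and Horner formulas attain the optimum for almost all widths. Two cases are not settled here: arbitrary gates with only one delay per gate, and networks with unequal path lengths whose delays are confined to a bounded ratio. We have also not optimized size; the adders of Theorem~\ref{thm:main} use at most $n^{2+o(1)}$ gates.

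\end{document}
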